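# Sketching the shape of events

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study *ordered frequency moments*, the linear functionals of the signature of a stream that do not depend on the names of its $n$ letters. We determine which patterns can be counted up to relative error in sublinear memory and which in near-linear memory, and show that all others need $\Omega(n^2)$ bits. For the individual signature coordinates of any given shape we find the exact memory exponent. It is a fractional matching number, and exponents such as $5/2$ occur.

## 1. Introduction

### 1.1. The problem

Let $A$ be an alphabet of $n$ letters and let $\sigma=a_1a_2\cdots$ be a stream of at most $L$ letters. Lyons and Oberhauser [20] summarize $\sigma$ by its ordered moments $\Phi_w(\sigma)$, the coefficients of the non-commutative power series
$$\Phi(\sigma)=\exp(a_1)\exp(a_2)\cdots=\sum_w\Phi_w(\sigma)\,w .$$
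An event with integer counter increase $\lambda$ has the same effect as $\lambda$ repetitions of its letter, so we consider only unit events.

A *pattern* is a non-empty word $\pi=x_1\cdots x_M$ whose symbols we call *variables*. Write $X(\pi)$ for its set of variables. An *assignment* is an injective map from a set of variables to $A$. The *ordered frequency moment* of shape $\pi$ is
$$F_\pi(\sigma)=\sum_{\phi}\Phi_{\phi(\pi)}(\sigma),$$
where $\phi$ runs over the assignments of $X(\pi)$. These moments span the linear functionals of $\Phi$ that are invariant under renaming letters. We ask:

> How much memory does it take to estimate $F_\pi$ in one pass, and which property of $\pi$ decides this?

### 1.2. Examples

If $f_a$ is the frequency of $a$, then $k!\,F_{\mathtt a^k}=\sum_a f_a^k$ is the classical $k$-th frequency moment. In a stream of network addresses, $F_{\mathtt{aabb}}$ measures how often a repetition of one address is followed by a repetition of another, and $F_{\mathtt{abab}}$ measures how often two addresses alternate.

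These moments also describe what the hashed streams $\sigma^H$ of [20] record on average. For a uniformly random $H:A\to B$,
$$\mathbb E\,\Phi_v(\sigma^H)=\sum_\pi|B|^{-|X(\pi)|}F_\pi(\sigma).$$
The sum is over the patterns, up to renaming, from which $v$ arises by substituting letters for variables.

### 1.3. Sketching with relative error

The sketch of [20] has additive error $\epsilon L^M/M!$ in each coordinate, and this can be far larger than $F_\pi$. As is usual for frequency moments, we ask for an *$\epsilon$-estimate*, that is, a number within a factor $e^{\pm\epsilon}$ of the truth.

Throughout, $\pi$ is fixed, $n,L\ge2$, $0<\epsilon\le\frac12$ and $\Lambda=\log(nL)$. Algorithms are randomized, make one pass and succeed with probability at least $2/3$. Constants may depend on $\pi$, and $\tilde O$ hides a factor $(\Lambda/\epsilon)^{O(1)}$. All lower bounds of the form $\Omega(n^\alpha)$ hold for constant $\epsilon$ and $L=n^{O(1)}$. We put
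$$\alpha(\pi)=\inf\{\alpha\ge0:\ \text{an $\epsilon$-estimate of $F_\pi$ can be computed with $\tilde O(n^\alpha)$ bits}\}.$$

### 1.4. Related work and contributions

1. For classical moments, $\alpha(\mathtt a^k)=\max(0,1-2/k)$ [2, 4, 9, 13]. General functions of the frequencies are studied in [7]. None of these quantities depends on the order of events.
2. Lyons and Oberhauser [20] name the sketch of [2] and sampling as directions in which their approach might extend. Diehl and Reizenstein [11] propose the permutation invariants of the signature as features. We know of no study of their streaming complexity.
3. Kátai-Urbán, Pach, Pluhár, Pongrácz and Szabó [15] count the classes of Simon's congruence. Their result says that, up to a logarithm, $n^{\lceil M/2\rceil}$ bits are needed and suffice to record *which* words of length at most $M$ occur. Fixed alphabets with growing $M$ are treated in [8, 14]. Our hard streams refine the recursive constructions of [8, 15].
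4. Berendsohn [5] studies the streaming detection of permutation patterns. These constrain the relative size of letters, whereas ours constrain which letters are equal.

We introduce the *nesting number* $\nu$ of a pattern and prove that it is exactly the memory exponent for estimating all coordinates of that shape (Theorem 5). For patterns with distinct variables, this extends the bound of [15] from occurrence to one-pass approximate counting. We then determine $\alpha(\pi)$ whenever it is below $2$, for all non-crossing patterns, and for all patterns in at most three variables (Theorem 6 and Corollary 7). For the remaining patterns we determine it within a factor of two.

Several tools are borrowed. The algorithm is a form of sensitivity sampling [18] with repeated resampling, modelled on the resparsification game of Kyng, Pachocki, Peng and Sachdeva [17]. We bound its size by an entropy argument in the tradition of [12], and we encode order by dyadic intervals, as is done for intersection joins in [1]. We also use colour coding [3] and the geometric rounding of [10]. Theorem 6(4) is similar in spirit to the link between sparsification and non-redundancy in [6].

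## 2. From patterns to nestings

### 2.1. The nesting number

A *run* of a word is a maximal block of equal symbols.

**Definition 1.** Let $w=x_1\cdots x_M$. The *ends* of an interval $[l,r]\subset[1,M]$ are the variables $x_l$ and $x_r$. A *nesting* is a chain of non-empty intervals $J_1\supseteq\dots\supseteq J_h$ with weights $\omega_g\ge0$ such that every variable $x$ has *load*
$$\sum_{g:\ x\text{ is an end of }J_g}\omega_g\le1 .$$
An interval with equal ends is counted once. The *nesting number* $\nu(w)$ is the largest total weight of a nesting. The empty word has $\nu=0$.

**Lemma 2.**

1. Passing to a subsequence does not increase $\nu$. Shortening every run to one symbol does not change $\nu$.
2. We have $\nu(w)\in\frac12\mathbb Z$ and $\lceil |X(w)|/2\rceil\le\nu(w)\le\lceil M/2\rceil$.
3. A word with one or two runs has $\nu=1$. A word with more runs has $\nu\ge2$.

*Proof.* For (1), carry the endpoints of the intervals along the evident monotone map of positions.

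For a fixed chain, maximizing the weight is a fractional matching problem in a multigraph on the variables. An interval with equal ends is treated as an edge to a new private vertex. The optimum of such a problem is half-integral [19]. For the lower bound in (2), choose one position for each variable and pair these positions from the outside inwards, ending with a singleton if their number is odd. For the upper bound, let $c$ be a position common to all intervals. Counting left endpoints bounds the total weight by $c$, and counting right endpoints bounds it by $M-c+1$.

The first half of (3) follows from (1) and (2). For the second, three consecutive runs give a subsequence $xyz$ with $y\notin\{x,z\}$. Give weight one to $[1,3]$ and to $[2,2]$. ∎

**Example 3.** We have $\nu(\mathtt{abcad})=\nu(\mathtt{abcadc})=5/2$. For the lower bound, give weight $\frac12$ to each of $[1,5],[2,5],[2,4]$ and weight $1$ to $[3,3]$.

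For the upper bound it suffices to show $\nu(\mathtt{abcadc})<3$. Let $\ell$ be the weight of the intervals with equal ends. Summing the four loads bounds the total weight by $(4+\ell)/2$. A chain contains at most one singleton and at most one of $[1,4]$ and $[3,6]$, so $\ell\le2$. Total weight $3$ would therefore force all loads to equal one, with weight one on $[1,4]$ or on $[3,6]$. In the first case $\mathtt d$ can be loaded only by $[1,5]$, which overloads $\mathtt a$. In the second, $\mathtt b$ can be loaded only by $[2,6]$, which overloads $\mathtt c$.

### 2.2. Cuts

**Definition 4.** A *cut* is a factorization $\pi=PR$ that does not split a run; $P$ or $R$ may be empty. The variables in $V=X(P)\cap X(R)$ are *open* at the cut, and those in $X(P)\setminus V$ are *closed*. Let $P|_V$ be $P$ with its closed variables deleted. Define
$$m(\pi)=\max_{\text{cuts}}|V|,\qquad \kappa(\pi)=\max_{\text{cuts}}\nu(P|_V).$$
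A pattern is *non-crossing* if it has no subsequence $xyxy$ with $x\ne y$.

By Lemma 2, $\kappa\ge\lceil m/2\rceil$. Moreover, $\kappa=0$ exactly when every variable forms a single run, and otherwise $\kappa=1$ or $\kappa\ge2$.

## 3. Sketching the shape of events

Our first result concerns individual coordinates.

**Theorem 5.** For every pattern $\pi$, one pass and $\tilde O(n^{\nu(\pi)})$ bits suffice to build a sketch that gives $\epsilon$-estimates of $\Phi_{\phi(\pi)}(\sigma)$ for all assignments $\phi$ simultaneously. Conversely, $\Omega(n^{\nu(\pi)})$ bits are needed even to decide whether one such coordinate, named after the pass, is zero.

The second concerns their sum.

**Theorem 6.** Let $\pi$ be a pattern, $\kappa=\kappa(\pi)$ and $m=m(\pi)$.

1. If $\kappa=0$ and the longest run has length $k$, then $\alpha(\pi)=\max(0,1-2/k)$.
2. If $\kappa\ge1$, then estimating $F_\pi$ needs $\Omega(n^\kappa)$ bits, even to within any fixed power of $n$. An $\epsilon$-estimate can be computed with $\tilde O(n^{\min(m,\,2\kappa-1)})$ bits.
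3. If $\kappa\ge1$ and $\pi$ is non-crossing or has at most three variables, then $\tilde O(n^\kappa)$ bits suffice, so $\alpha(\pi)=\kappa$. In the non-crossing case $\kappa=\lceil m/2\rceil$.
4. If $\kappa\ge1$ and all runs have length one, then Algorithm 1 is optimal: if any algorithm estimates $F_\pi$ with $\tilde O(n^\alpha)$ bits, so does Algorithm 1.

Together with Lemma 2(3), this gives a trichotomy.

**Corollary 7.** Let $r$ be the largest number of runs of $P|_V$ over all cuts of $\pi$, and let $k$ be the length of the longest run of $\pi$. Then
$$\alpha(\pi)=\max(0,1-2/k)\ \text{ if } r=0,\qquad \alpha(\pi)=1\ \text{ if } r\in\{1,2\},\qquad \alpha(\pi)\ge2\ \text{ if } r\ge3 .$$
In particular, the exponents below $2$ are exactly $1$ and the numbers $1-2/k$ with $k\ge2$.

Note that

- by Theorem 5 and Lemma 2(2), all ordered moments of order at most $M$ can be sketched with relative error in $\tilde O(n^{\lceil M/2\rceil})$ bits, and this exponent is optimal;
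- apart from Theorem 6(1), the sketch is a subsequence of the stream with one multiplier attached to each event;
- the running time is polynomial for fixed $\pi$, but we have optimized neither it nor the powers of $\Lambda/\epsilon$.

Theorem 6(1) is proved in Appendix A. The other statements are proved in the rest of this section.

### 3.1. Thinned streams

We identify an event with its time $u$. Give every event a multiplier $\mu_u\ge0$ and replace the factor $\exp(a_u)$ by
$$1+\mu_u(\exp(a_u)-1).$$
For an interval $I$ of times, let $\Phi_wI$ be the coefficient of $w=b_1\cdots b_j$ in the product of these factors over $I$. It is a sum over the *occurrences* of $w$, which are the tuples $t_1\le\dots\le t_j$ in $I$ with $a_{t_i}=b_i$. An occurrence has weight $\prod_u\mu_u/k_u!$, where $u$ runs over its distinct times and $k_u$ is the number of times $u$ is used. For $\mu=\mathbf 1$ we recover the true features. We write $f_aI$ for the true frequency of $a$ in $I$.

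A *form* is a multilinear polynomial $Z(\mu)$ of degree at most $M$ with non-negative coefficients. Let $Z_u$ be the sum of its terms that contain $\mu_u$. The event $u$ is *$\delta$-heavy* for $Z$ if $Z_u>\delta Z$ at the current $\mu$. Two facts are used repeatedly.

- Since $\sum_uZ_u\le MZ$, a form has at most $M/\delta$ heavy events.
- An event that is heavy for a non-negative combination of forms is heavy for one of them.

To *flip* an event with $\mu_u>0$ is to replace $\mu_u$ by $0$ or $2\mu_u$, each with probability $\frac12$. Algorithm 1 (Appendix B) starts from $\mu=\mathbf 1$ and stores the events it has read whose multiplier is positive. At each time it has a family of forms, called *tests*. It flips stored events that are $\delta$-heavy for no test until none is left.

The algorithm gives up if a multiplier reaches $K=100L$. Each $\mu_u$ is a non-negative martingale, so this has probability at most $1/100$. Multipliers therefore always lie in $\{0\}\cup[1,2K]$, and the number of flips is bounded.

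**Lemma 8.** Let $Z$ be a form. Consider an adaptively chosen sequence of flips that starts at $\mathbf 1$, keeps all multipliers at most $2K$, and never flips an event that is $\delta$-heavy for $Z$. Then $Z(\mu)$ stays within a factor $e^{\pm\epsilon}$ of $Z(\mathbf 1)$ throughout, except with probability
$$2\exp\Big(-\frac{\epsilon^2}{96\,\delta M\ln 2K}\Big).$$

*Proof.* Put $\gamma=\epsilon/(2M\ln2K)$ and $\theta=\gamma/(24\delta)$. The claimed bound is $2e^{-\theta\epsilon/2}$, so we may assume $\theta\ge1$. We may also assume $Z(\mathbf 1)>0$.

Let $Z^\pm$ be $Z$ evaluated at $(\mu_u^{1\pm\gamma})_u$. Term by term,
$$e^{-\epsilon/2}Z\le Z^-\le Z\le Z^+\le e^{\epsilon/2}Z .$$
Hence the terms containing a flipped event make up a fraction $p\le2\delta\le\frac1{12}$ of $Z^\pm$. The flip multiplies $Z^\pm$ by a factor $\xi$ that is equally likely to be $1-p$ or $1+(2^{1\pm\gamma}-1)p$. Note that $\theta p\le\gamma/12$.

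For $Z^-$, the inequalities $2^{1-\gamma}-1\le1-\gamma$ and $\cosh x\le e^{x^2/2}$ give
$$\mathbb E\,\xi^\theta\le\tfrac12\big(e^{-\theta p}+e^{\theta(1-\gamma)p}\big)\le\exp\big(-\theta\gamma p/2+\theta^2p^2/2\big)\le1 .$$
For $Z^+$, use $2^{1+\gamma}-1\ge1+\gamma$ and $\ln(1+x)\ge x-x^2$ for $x\ge-\frac12$. They give
$$\mathbb E\,\xi^{-\theta}\le\tfrac12e^{4\theta p^2}\big(e^{\theta p}+e^{-\theta(1+\gamma)p}\big)\le\exp\big(\theta p\,(4p+2\theta p-\gamma/2)\big)\le1 .$$
So $(Z^-)^\theta$ and $(Z^+)^{-\theta}$ are non-negative supermartingales. If $Z$ leaves the stated range, one of them exceeds $e^{\theta\epsilon/2}$ times its initial value. The maximal inequality finishes the proof. ∎

### 3.2. Two families of tests

The *coordinate tests* at time $t$ are the forms $\Phi_{\phi(P)}[1,t]$, for all prefixes $P$ of $\pi$ and all assignments $\phi$.

For a cut $\pi=PR$ and an assignment $\phi$ of $X(R)$, put
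$$T_{P,\phi}=\sum_{\psi}\Phi_{\psi(P)},$$
where $\psi$ runs over the assignments of $X(\pi)$ that extend $\phi$. The *moment tests* at time $t$ are all forms $T_{P,\phi}[1,t]$, together with the *window tests* $\Phi_{a^k}(s,t]$ for $a\in A$, $1\le k\le M$ and $0\le s<t$.

**Proposition 9.** Let $\delta=c\,\epsilon^2/\Lambda^2$ with $c=c(\pi)>0$ small enough. With the coordinate tests, Algorithm 1 gives $\epsilon$-estimates of all $\Phi_{\phi(\pi)}(\sigma)$ with probability at least $0.9$. With the moment tests, it gives an $\epsilon$-estimate of $F_\pi(\sigma)$ with probability at least $0.9$.

*Proof.* Unread events have multiplier one. At time $t$, the form $\Phi_{\phi(\pi)}$ of the whole stream is therefore a non-negative combination of coordinate tests. So a flipped event is never $\delta$-heavy for it. Lemma 8 and a union bound over $\phi$ prove the first claim.

Now use the moment tests. The same argument applies to each of the $O(nL^2)$ forms $\Phi_{a^k}(s,s']$, for the flips made up to and including time $s'$. Hence, with probability at least $0.99$, we have at every stage
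$$\tfrac12\,\frac{f_a(s,t]^k}{k!}\le\Phi_{a^k}(s,t]\le2\,\frac{f_a(s,t]^k}{k!}\qquad\text{for all }a,k,s,\tag{3.1}$$
where $t$ is the current time.

We claim that under (3.1) a flipped event $u$ is not $C\delta$-heavy for the form $F=F_\pi(\mu)$ of the whole stream, where $C=1+M(1+2^{M+1})$. The proposition then follows from Lemma 8, applied to the process stopped before its first flip of a $C\delta$-heavy event.

Each term of $F$ is an occurrence, and it splits $\pi$ into the positions with time at most $t$ and the others. The terms that split $\pi$ at a given cut $PR$ sum to
$$\sum_\phi T_{P,\phi}[1,t]\;\Phi_{\phi(R)}(t,\infty).$$
So the total weight $E$ of the terms that contain $u$ and split $\pi$ at some cut is at most $\delta F$.

In every other term some run $y^k$ straddles $t$. Fix this run, the assignment $\psi$, and the times of all positions outside the run. Let $\varpi$ be the weight of these fixed times. Let $s$ and $s'$ be the fixed times just before and just after the run, taken to be $0$ and $\infty$ if absent. Put $a=\psi(y)$, $f=f_a(s,t]$ and $g=f_a(t,s')$. Neighbouring runs carry different letters, so the run lies strictly between $s$ and $s'$. The straddling terms with these data sum to
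$$S=\varpi\sum_{0<i<k}\Phi_{a^i}(s,t]\,\frac{g^{k-i}}{(k-i)!}.$$

If $u$ is not a fixed time, the window tests show that the terms containing $u$ contribute at most $\delta S$. If $u$ is a fixed time, then (3.1) gives
$$S\le2\varpi\,\frac{(f+g)^k}{k!}\le2^{k+1}\,\varpi\Big(\Phi_{a^k}(s,t]+\frac{g^k}{k!}\Big).$$
Apart from the factor $2^{k+1}$, the right side is the weight of the terms with the same data in which the run lies entirely on one side of $t$. These terms are counted in $E$, and for a given run different data give different terms.

Summing over the data and over at most $M$ runs yields $F_u\le E+M(\delta F+2^{M+1}E)\le C\delta F$. ∎

### 3.3. Counting heavy events

Before a new letter is read, every stored event is heavy for some test. It remains to count such events. The bounds below hold for every stream and all multipliers in $\{0\}\cup[1,2K]$.

**Proposition 10.** For a pattern $w$, at most $n^{\nu(w)}(\Lambda/\delta)^{O(1)}$ events are $\delta$-heavy for some $\Phi_{\phi(w)}[1,t]$.

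*Proof.* Let $w$ have length $M$, discard the events after $t$, and put $\beta=\delta/M^2$. Write $\mu(a,I)$ for the sum of the multipliers of the events in $I$ with letter $a$.

*Step 1: a witness for each heavy event.* Let $u$ be heavy for $\phi(w)=b_1\cdots b_M$. Draw an occurrence $(t_1,\dots,t_M)$ with probability proportional to its weight, and put $t_0=0$ and $t_{M+1}=\infty$. There is a position $c$ with $\mathbb P(t_c=u)>\delta/M$. Consider the conditions
$$\begin{aligned}
\mu(b_i,[t_i,t_{i+1}])&\ge\beta\,\mu(b_i,(t_{i-1},t_i))&&(i<c),\\
\mu_u&\ge\beta\,\mu(b_c,(t_{c-1},t_{c+1})),\\
\mu(b_i,[t_{i-1},t_i])&\ge\beta\,\mu(b_i,(t_i,t_{i+1}))&&(i>c).
\end{aligned}\tag{3.2}$$

Condition on all times except $t_i$. A value $s\in(t_{i-1},t_{i+1})$ with $a_s=b_i$ then has relative weight $\mu_s$. An admissible endpoint $s$ has relative weight at most $1\le\mu_s$.

For $i<c$, let $s$ be the least admissible value of $t_i$ at which the $i$-th condition fails. All failing values lie in $[s,t_{i+1}]$, and their weight is less than $\beta$ times the weight of $(t_{i-1},s)$. So the condition fails with probability at most $\beta$. The case $i>c$ is symmetric. Likewise, the probability that $t_c=u$ while the middle condition fails is at most $\beta$.

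Since $M\beta<\mathbb P(t_c=u)$, some occurrence of positive weight has $t_c=u$ and satisfies (3.2). Fix such a witness $(\phi,c,t_1,\dots,t_M)$ for each heavy $u$.

*Step 2: dyadic intervals.* Let $D=\lceil\log_2L\rceil$, and let $[1,2^D]=I_0\supset\dots\supset I_D=\{u\}$ be the dyadic intervals containing $u$. The sets $J(j)=\{i\in[1,M]:t_i\in I_j\}$ form a decreasing chain of intervals containing $c$. Call the sequence $(J(j))_j$ the *type* of $u$. There are at most $(D+1)^M$ types, so it suffices to count the events of one type.

Let $J_1\supsetneq\dots\supsetneq J_h$ be the distinct intervals of this type. Let $U_g$ and $U'_g$ be the largest and the smallest $I_j$ with $J(j)=J_g$. Their lengths are determined by the type.

Let $l$ be the left endpoint of $J_g$, and let $U^<$ be the part of $U_g$ to the left of $U'_g$. Since $t_{l-1}\notin U_g$ and $t_l\in U_g'$, we have $U^<\subset(t_{l-1},t_l)$. If $l<c$ then $[t_l,t_{l+1}]\subset U_g'$, and if $l=c$ then $u\in U'_g$. In both cases (3.2) gives
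$$\mu(b_l,U_g')\ge\max\{1,\ \beta\,\mu(b_l,U^<)\}.$$

Given $U_g$ and $b_l$, at most $B=O(\Lambda/\delta)$ dyadic intervals of the prescribed length satisfy this inequality. Indeed, going from left to right, the accumulated mass of $b_l$ is at least $1$ after the first of them, grows by a factor $1+\beta$ at each further one, and never exceeds $2KL$. The same argument works for the right endpoint. Thus
$$\text{if $x$ is an end of $J_g$, then $U_g$ and $\phi(x)$ leave at most $B$ choices for $U_g'$.}\tag{3.3}$$

*Step 3: entropy.* Choose $u$ uniformly among the $N$ events of the type, and put $\eta_g=H(U_g'\mid U_g)$, measured in bits. Each $I_j$ determines $I_{j-1}$, and $U_{g+1}$ is one of the two halves of $U_g'$. The chain rule gives
$$\log_2N\le M+\sum_g\eta_g .$$
If $x$ is an end of $J_g$, then by (3.3)
$$\eta_g\le\log_2B+H(\phi(x)\mid U_g)-H(\phi(x)\mid U_g').$$
The entropy $H(\phi(x)\mid I_j)$ is non-increasing in $j$ and lies in $[0,\log_2n]$. Different $g$ correspond to disjoint ranges of $j$. Hence the sum of $\eta_g$ over all $g$ such that $x$ is an end of $J_g$ is at most $\log_2(nB^M)$.

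This says that the weights $\omega_g=\eta_g/\log_2(nB^M)$ form a nesting. Therefore $N\le2^M(nB^M)^{\nu(w)}$. ∎

Summing over closed variables can reduce the number of heavy events further. The reason is monotonicity.

**Lemma 11.** Let $Z^1,Z^2,\dots$ be the total weights of an increasing sequence of sets of occurrences, all of one length $j\le M$. Then $O(\Lambda/\delta)$ events are $\delta$-heavy for some $Z^i$.

*Proof.* The non-zero values lie in $[1/M!,(2KL)^M]$. Group them by $\lfloor\log_2Z^i\rfloor$ into $O(\Lambda)$ groups. An event that is $\delta$-heavy for a member of a group is $\delta/2$-heavy for its last member. ∎

**Proposition 12.** Fix a cut $\pi=PR$ with open variables $V$. At most $n^{\rho}(\Lambda/\delta)^{O(1)}$ events are $\delta$-heavy for some $T_{P,\phi}[1,t]$, for each of the following values of $\rho$:

1. $\rho=\nu(P)$;
2. $\rho=|V|$;
3. $\rho=\max(|V\cap X(P')|,\,|V\cap X(P'')|)$, where $P=P'P''$ is split between two runs and no closed variable occurs in both parts.

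*Proof.* Part (1) follows from Proposition 10, because $T_{P,\phi}$ is a sum of coordinates of shape $P$.

For the other parts let $d=|X(\pi)|$ and choose a uniformly random colouring $\chi:A\to X(\pi)$. Call $\psi$ *proper* if $\chi(\psi(x))=x$ for all $x$. For $T=T_{P,\phi}[1,t]$, let $T^\chi$ be the part of the sum that comes from proper $\psi$. Each term survives with probability $q=d^{-d}$.

Suppose $u$ is $\delta$-heavy for $T$. We have $0\le T^\chi_u\le T_u$ and $\mathbb E\,T_u^\chi=qT_u$. So with probability at least $q/2$,
$$T_u^\chi\ge qT_u/2>\delta'T^\chi,\qquad\text{where }\delta'=q\delta/2 .$$
At the cost of a factor $2/q$, it therefore suffices to fix $\chi$ and count the events that are $\delta'$-heavy for some $T^\chi$.

A proper map is automatically injective. Hence in a non-zero $T^\chi$ the closed variables range independently over their colour classes, and $T^\chi$ depends only on the restriction of $\phi$ to $V$. There are at most $n^{|V|}$ such forms, which proves (2).

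For (3), let $Y'I$ be the total weight of the occurrences of $P'$ in $I$, with open variables given by $\phi$ and closed variables ranging over their colour classes. Define $Y''I$ in the same way for $P''$. As the two parts share no closed variable, a term of $T^\chi$ is exactly a term of $Y'$ followed strictly later by a term of $Y''$.

Let $u$ be $\delta'$-heavy for $T^\chi$. Then either the terms that use $u$ in their first part, or those that use it in their second part, weigh more than $\delta'T^\chi/2$. In the first case, grouping the terms by their second part shows that $u$ is $\delta'/2$-heavy for some $Y'[1,s)$. In the second case, $u$ is likewise $\delta'/2$-heavy for some $Y''(s,t]$. Apply Lemma 11 once for each choice of $\phi$ on $V\cap X(P')$ and once for each choice on $V\cap X(P'')$. ∎

*Proof of the upper bound in Theorem 5.* Combine Propositions 9 and 10, noting that $\nu(P)\le\nu(\pi)$ for every prefix $P$. A stored event takes $O(\Lambda)$ bits. ∎

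*Proof of the upper bounds in Theorem 6(2) and (3).* By Lemma 11, the window tests account for $\tilde O(n)$ events. It remains to bound $\rho$ for each cut.

*General patterns.* Proposition 12(2) gives $\rho\le|V|\le m\le2\kappa$. Since $2\kappa$ is an integer, only cuts with $|V|=m=2\kappa$ need further attention. In that case $m$ is even, because $\lceil m/2\rceil\le\kappa$.

Let $x$ be the open variable whose first occurrence comes last, and split $P=P'P''$ just before this occurrence. A closed variable occurring in both parts would be open, together with all of $V$, at the cut after the first run of $x$. This contradicts the definition of $m$, so Proposition 12(3) applies.

The part $P'$ misses $x$. Suppose that $P''$ contains all of $V$, and let $y\in V$ be the variable whose first occurrence in $P''$ comes last. Then $y\ne x$, so $y$ also occurs in $P'$. Thus $P|_V$ has a subsequence $yw'y$, where $w'$ lists the other $m-1$ open variables. This gives
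$$\nu(P|_V)\ge1+\lceil(m-1)/2\rceil>\kappa,$$
a contradiction. Each part therefore misses an open variable, and $\rho\le m-1=2\kappa-1$.

*Non-crossing patterns.* Consider a cut with $v=|V|\ge2$. Order the open variables by first occurrence, let $x$ be number $\lceil v/2\rceil+1$, and split $P$ just before the first $x$. A variable $y$ occurring in both parts would give a subsequence $yxyx$ whose last symbol lies in $R$. So the parts share no variable, and Proposition 12(3) gives $\rho\le\lceil v/2\rceil$. For $v\le1$ the same bound follows from Proposition 12(2). Hence $\tilde O(n^{\lceil m/2\rceil})$ bits suffice. Since $\lceil m/2\rceil\le\kappa$, the lower bound below forces $\kappa=\lceil m/2\rceil$.

*At most three variables.* If $\kappa=1$, then $2\kappa-1=\kappa$. Otherwise $\kappa\ge2$, and Proposition 12(2) covers the cuts with $|V|\le2$. If $|V|=3$, then $P=P|_V$ and Proposition 12(1) gives $\rho\le\kappa$. ∎

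### 3.4. Nested streams

In the *index problem* Alice holds $z\in\{0,1\}^Q$ and sends one message to Bob, who holds $q\in Q$ and must output $z_q$ with probability at least $2/3$. The message must have $\Omega(|Q|)$ bits [16]. In our reductions it is the memory state of a streaming algorithm.

**Proposition 13.** For every pattern $w$ and all large $n$ there are a set $Q$ of size $\Theta(n^{\nu(w)})$ and assignments $(\phi_q)_{q\in Q}$ with the following property. For every $z\in\{0,1\}^Q$ there is a stream $S_z$ of length $O(|Q|)$ such that
$$\Phi_{\phi_q(w)}(S_z)>0\iff z_q=1 .$$

*Proof.* Shortening runs changes neither $\nu$ nor the positivity of a coordinate. So assume that neighbouring symbols of $w=x_1\cdots x_M$ differ. Positivity then means being a subsequence.

Take an optimal nesting with intervals $J_g=[l_g,r_g]$, $1\le g\le h$. By adding an interval of weight zero, we may assume $J_h=\{c\}$. Put $J_0=[1,M]$ and
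$$N=\lfloor n/M\rfloor,\qquad N_g=\lfloor N^{\omega_g}\rfloor,\qquad Q=\prod_{g=1}^h\{1,\dots,N_g\}.$$
Define
$$\phi_q(x)=\big(x,\ (q_g)_{g\ge1:\ x\text{ is an end of }J_g}\big).$$
Loads are at most one, so each variable takes at most $N$ values. We may therefore regard all these values as letters of $A$.

For a partial index $p=(q_1,\dots,q_g)$, let the block $B_i(p)$ list the letters $\phi_{q'}(x_i)$ for all $q'\in Q$ that extend $p$. For a full index $q$, let $S(q)$ be the single letter $\phi_q(x_c)$ if $z_q=1$, and empty otherwise. For $p$ of length $g<h$, put
$$S(p)=\prod_{l_g\le i<l_{g+1}}B_i(p)\ \cdot\ \prod_{j=1}^{N_{g+1}}S(p,j)\ \cdot\prod_{r_{g+1}<i\le r_g}B_i(p).$$
Let $S_z$ be the stream belonging to the empty index. Its length is at most $M|Q|$.

Fix $q$ and put $p=(q_1,\dots,q_g)$. We show by downward induction on $g$ that $\phi_q(x_{l_g}\cdots x_{r_g})$ is a subsequence of $S(p)$ if and only if $z_q=1$. This is clear for $g=h$, and the "if" direction of the inductive step is immediate.

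Conversely, take an embedding into $S(p)$. A block contains values of only one variable, so it receives at most one position. Hence all positions of $J_{g+1}$ land in the middle product. The letters at both endpoints of $J_{g+1}$ record $q_{g+1}$, so within that product they occur only in $S(p,q_{g+1})$. All of $J_{g+1}$ is therefore embedded in $S(p,q_{g+1})$, and $z_q=1$ by induction. ∎

Together with the index bound, this completes the proof of Theorem 5. For moments, Bob cannot name a coordinate, but he can select a test by continuing the stream.

**Lemma 14.** Let $\pi=PR$ be a cut, let $R=y_1^{k_1}\cdots y_r^{k_r}$ be the decomposition of $R$ into runs, and let $\phi$ be an assignment of $X(R)$. Put $\tau'=\phi(y_1)^W\cdots\phi(y_r)^W$ for an integer $W\ge1$. Then for every stream $\tau$,
$$F_\pi(\tau\tau')=\frac{W^{|R|}}{k_1!\cdots k_r!}\Big(T_{P,\phi}(\tau)+O\big((1+|\tau|)^M/W\big)\Big).$$

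*Proof.* Expand
$$F_\pi(\tau\tau')=\sum_{\pi=P'R'}\ \sum_\psi\Phi_{\psi(P')}(\tau)\,\Phi_{\psi(R')}(\tau').$$
Each of the $r$ runs of $\tau'$ can serve at most one run of $\psi(R')$. If $R'$ is longer than $R$, it has more than $r$ runs and contributes nothing. If $R'=R$, the second factor equals $W^{|R|}/\prod k_j!$ when $\psi$ extends $\phi$, and vanishes otherwise.

Finally, the coordinates of order $j$ of a stream of length $\ell$ sum to $\ell^j/j!$. So each shorter $R'$ contributes $O((1+|\tau|)^MW^{|R|-1})$. ∎

*Proof of the lower bound in Theorem 6(2).* Choose a cut such that $w=P|_V$ has $\nu(w)=\kappa$. Reserve one letter for each variable outside $V$, and let $\zeta$ be a list of the reserved letters. Apply Proposition 13 to $w$ over the remaining letters, and extend each $\phi_q$ by the reserved ones.

Alice forms $\tau$ from $S_z$ by replacing each letter $a$ with $(a\zeta)^M$ and putting $\zeta^M$ in front. Let $\phi$ be the restriction of $\phi_q$ to $X(R)$.

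If $z_q=1$, an occurrence of $\phi_q(w)$ in $S_z$ extends to an occurrence of $\phi_q(P)$ in $\tau$, so $T_{P,\phi}(\tau)\ge1/M!$. Conversely, deleting the closed variables from any term of $T_{P,\phi}(\tau)$ gives an occurrence of $\phi_q(w)$ in $S_z$. So $T_{P,\phi}(\tau)=0$ if $z_q=0$.

Bob appends the stream $\tau'$ of Lemma 14, with $W$ a large enough power of $n$. The values of $F_\pi$ in the two cases are then separated by any prescribed power of $n$. The index bound gives $\Omega(n^\kappa)$. ∎

### 3.5. Optimality of thinning

*Proof of Theorem 6(4).* All runs have length one, so the times of an occurrence are distinct. Hence $T_{P,\phi}[1,t]$ at integer multipliers $\mu$ equals $T_{P,\phi}(\tau)$ for the ordinary stream $\tau$ in which $a_u$ is repeated $\mu_u$ times.

Fix a state of Algorithm 1 in which $N$ events are $\delta$-heavy for tests of this kind. For each such event $u$, choose a test $T^u$ for which it is heavy, and put $p(u,v)=T^u_v/T^u$. Then $p(u,u)>\delta$ and $\sum_vp(u,v)\le M$.

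Select each of the $N$ events independently with probability $\delta/(8M)$. Given that $u$ is selected, Markov's inequality shows that with probability at least $\frac12$ the sum of $p(u,v)$ over the other selected $v$ is at most $\delta/4$. Consequently there is a set $E$ of at least $\delta N/(16M)$ of these events with
$$\sum_{v\in E\setminus\{u\}}p(u,v)\le\delta/4\qquad\text{for all }u\in E .$$

Both players know the state and $E$. Alice encodes $z\in\{0,1\}^E$ by setting $\mu_u=0$ whenever $z_u=0$, and streams the resulting $\tau$. If $z_u=0$, the test $T^u$ falls below $1-\delta$ times its original value. If $z_u=1$, it keeps at least $1-\delta/4$ times that value, which is itself at least $1/M!$. By Lemma 14, Bob can tell these cases apart from a $\delta/10$-estimate of $F_\pi$ on a stream of length $(L/\delta)^{O(1)}$.

If some algorithm uses $\tilde O(n^\alpha)$ bits, the index bound therefore gives $N\le n^\alpha(\Lambda/\delta)^{O(1)}=\tilde O(n^\alpha)$. The window tests add $\tilde O(n)$ events, and $\alpha\ge1$ by Theorem 6(2). ∎

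## 4. Applications: small patterns and fractional exponents

**Example 15.** Theorems 5 and 6 give the following exponents.

| $\pi$ | $\mathtt{aabb}$ | $\mathtt{aaab}$ | $\mathtt{aba}$ | $\mathtt{abab}$ | $\mathtt{ababa}$ | $\mathtt{abcad}$ | $\mathtt{abcba}$ |
|---|---|---|---|---|---|---|---|
| all coordinates, $\nu(\pi)$ | $1$ | $1$ | $2$ | $2$ | $2$ | $5/2$ | $3$ |
| their sum, $\alpha(\pi)$ | $0$ | $1/3$ | $1$ | $1$ | $2$ | $1$ | $1$ |

More generally, a pattern in two variables has $\alpha=1$ if it has three or four runs, and $\alpha=2$ if it has five or more. The palindrome $x_1\cdots x_d\cdots x_1$ in $d\ge2$ variables has $\alpha=\lfloor d/2\rfloor$, so every positive integer is an exponent.

**Example 16.** The pattern $\pi=\mathtt{abcadcabd}$ has
$$\alpha(\pi)=5/2 .$$
All variables are open at the cut after $\mathtt{abcad}$, so $\kappa\ge5/2$ by Example 3. Cuts with $|P|\le6$ have $\nu(P)\le5/2$ by the same example, and later cuts have $|V|\le2$. Proposition 12 gives the matching upper bound.

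**Example 17.** The equality $\alpha=\kappa$ can fail with four variables. Let $\pi=\mathtt{abcdbabcd}$. Up to renaming, its prefix $\mathtt{abcdb}$ is the reverse of $\mathtt{abcad}$. The next cut has $P|_V=\mathtt{bcdb}$, and later cuts have $|V|\le2$. Hence $\kappa=5/2$, and Proposition 12 gives $\alpha\le3$.

In fact $\alpha=3$. Take $N=\lfloor n/4\rfloor$ and distinct letters $a_i,b_i,c_i,d_i$ for $i\le N$. Given bits $z_{ijk}$, let $C_{ij}$ list the $c_k$ with $z_{ijk}=1$, and put
$$\tau=\prod_{i=1}^N\Big(a_i^{U}\ \prod_{j=1}^N\big(b_j\,C_{ij}\,d_i\,b_j\big)\ a_i^{U}\Big).$$
At the cut after $\mathtt{abcdba}$, consider the test
$$\sum_{x\notin\{b_j,c_k,d_i\}}\Phi_{x\,b_jc_kd_ib_j\,x}(\tau).$$
The terms with $x\in\{a_1,\dots,a_N\}$ sum to $U^2z_{ijk}$. The other terms sum to $N^{O(1)}$, independently of $U$. Taking $U$ to be a large power of $N$, Lemma 14 and the index bound give $\Omega(n^3)$.

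**Remark 18.** We have no closed formula for $\alpha(\pi)$ that covers all crossing patterns with at least four variables and $\kappa\ge2$. Example 17 shows that such a formula must take the closed variables at a cut into account.

## Appendix A. Patterns with one run per variable

We prove Theorem 6(1) from two known results about $\sum_af_a^k$.

- An $\epsilon$-estimate can be computed with $\tilde O(n^{\max(0,1-2/k)})$ bits [2, 13]. By taking medians, it can be made correct at all times, with failure probability any fixed power of $\epsilon/(nL)$, within the same bound.
- For $k\ge3$, a small constant $\epsilon$ and streams of polynomial length, one pass requires $\Omega(n^{1-2/k})$ bits [4, 9].

Let $\pi=y_1^{k_1}\cdots y_d^{k_d}$ with distinct $y_j$, and let $k=\max_jk_j$.

*Upper bound.* Let $D$ be the least power of two with $D\ge d$. Draw a $d$-wise independent uniform colouring $\chi:A\to\{1,\dots,D\}$, which takes $O(\log n)$ bits. Let $F^\chi$ be the part of $F_\pi$ in which $y_j$ receives a letter of colour $j$ for every $j$. Then $0\le F^\chi\le F_\pi$ and $\mathbb EF^\chi=D^{-d}F_\pi$. By Chebyshev's inequality, it suffices to compute $\epsilon/2$-estimates of $F^\chi$ for $O(\epsilon^{-2})$ independent colourings.

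Fix $\chi$. Let $G_j(t)$ be the corresponding coloured count of $y_1^{k_1}\cdots y_j^{k_j}$ in $[1,t]$, with $G_0(t)=1$ for $t\ge0$ and $G_j(-1)=0$. Put
$$H_j(s,t)=\sum_{a:\ \chi(a)=j}\frac{f_a(s,t]^{k_j}}{k_j!},$$
which is zero for $s\ge t$. Sorting occurrences by the time at which run $j-1$ ends, and then summing by parts, gives
$$G_j(t)=\sum_{s=0}^t\big(G_{j-1}(s)-G_{j-1}(s-1)\big)H_j(s,t)=\sum_{s=0}^tG_{j-1}(s)\big(H_j(s,t)-H_j(s+1,t)\big).\tag{A.1}$$
All differences in (A.1) are non-negative.

Let $\eta=\epsilon/(4d)$. We maintain non-decreasing approximations $\hat G_j$, starting from $\hat G_0=G_0$. Whenever $\hat G_{j-1}$ jumps, say by $\Delta_s$ at time $s$, we start a frequency moment sketch with fresh randomness. It supplies $\eta$-estimates $\hat H_j(s,t)$ for all later $t$. We let $\hat G_j(t)$ be the running maximum of $\sum_s\Delta_s\hat H_j(s,t)$, rounded down to an integer power of $1+\eta$ if it is non-zero.

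Suppose all sketches are correct. By the first expression in (A.1), using $\hat H_j$ costs a factor $e^{\pm\eta}$. By the second, the relative error of $\hat G_{j-1}$ is passed on without increase. The running maximum adds no error because $G_j$ is non-decreasing, and rounding costs another factor $e^{\pm\eta}$. So $\hat G_j$ is a $2j\eta$-estimate of $G_j$.

Non-zero values of $G_j$ lie in $[1/M!,L^M]$. Each $\hat G_j$ therefore jumps $O(\Lambda/\epsilon)$ times, and we give up if this bound is exceeded. In total we run $\tilde O(1)$ frequency moment sketches of order at most $k$, and a union bound shows that all are correct with probability at least $0.99$.

*Lower bound.* Let $k=k_j\ge3$ and reserve a letter $c_i$ for each $i\ne j$. For a stream $\tau$ over the other letters, put
$$\sigma=c_1^W\cdots c_{j-1}^W\ \tau\ c_{j+1}^W\cdots c_d^W .$$
As in Lemma 14, the part before $\tau$ can serve at most the first $j-1$ runs of $\pi$, and the part after $\tau$ at most the last $d-j$. Hence
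$$F_\pi(\sigma)=\frac{W^{M-k}}{k_1!\cdots k_d!}\Big(\sum_af_a(\tau)^k+O\big((1+|\tau|)^M/W\big)\Big).$$
For $W$ a large power of $n$, an estimate of $F_\pi(\sigma)$ gives an estimate of the $k$-th frequency moment of $\tau$. This needs $\Omega(n^{1-2/k})$ bits. ∎

## Appendix B. Algorithm

**Algorithm 1** (thinning).

**Initialize:** Set $\delta=c\,\epsilon^2/\Lambda^2$ and $K=100L$. Choose the coordinate tests or the moment tests of Section 3.2. Start with an empty list.

**Process** the letter $a_t$:

1. Append $(t,a_t,\mu_t=1)$ to the list.
2. While some listed event $u$ is $\delta$-heavy for no test at time $t$, toss a fair coin. On tails, delete $u$. On heads, double $\mu_u$, and give up if $\mu_u\ge K$.

**Output:** On query $w$, return the coefficient of $w$ in
$$\prod_{u\text{ listed}}\big(1+\mu_u(\exp(a_u)-1)\big).$$
For $F_\pi$, return the sum of these coefficients over all words $w=\phi(\pi)$.

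Tests and outputs are evaluated by enumerating tuples of at most $M$ listed events. This takes polynomial time and $O(\Lambda+\log(1/\epsilon))$ bits beyond the list.
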